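Claude

*Autonomous unpublished manuscript*

UDC 519.856

# Approximate equilibria in mixed traffic models in almost linear time on homogeneous two-way networks of quadratic growth

**Abstract**

We study the search for an equilibrium in a mixed traffic model, where some links have flow-dependent costs and the others have hard capacities. The network is assumed homogeneous (flow bounds and queue-free travel times vary by at most a factor $\alpha$, and the costs are $\alpha$-Lipschitz) and two-way (links have return paths of length and overlap at most $\alpha$). For $m$ links and a feasible demand on a set $W$ of origin–destination pairs, a randomized primal-dual method finds link loads and travel times of relative accuracy $\varepsilon$ in time $(m+|W|+\chi)\,m^{o(1)}$, provided that $\alpha/\varepsilon=m^{o(1)}$ and every demand is at least an inverse polynomial. The loads bound a routing of the whole demand from above and exceed the capacities by a factor of at most $1+\varepsilon$. The quantity $\chi$ measures the growth of neighbourhoods. It is $O(m)$ when $q$ steps reach $O(q^2)$ links, as in a city of bounded density with any number of overpasses, and also when every route has at least $\sqrt m$ links. In these cases the time is almost linear in the input size, for any number of origins. No planarity or excluded minor is assumed.

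## 1. Introduction

Equilibrium flows in a road network solve a convex program, both in Beckmann's model [2] and in the stable dynamics model [3]. Gasnikov, Gasnikova and Nesterov [1] treat mixed models, which have links of both kinds. They apply mirror descent to the dual problem and recover the flows by averaging. Each iteration builds a shortest-path tree from each of the $S$ origins, and they report hours of computation for a megacity. They also point out ([1], Remark 6) that only the vector of link loads is needed, not the paths. This raises the question of whether the factor $S$ is necessary.

The fastest general methods for multicommodity flows keep this factor. They solve single-commodity problems for each commodity [4, 5], or spend time $m^{1+o(1)}/\varepsilon$ per commodity [6]. The method of [7] pays the number of vertices instead. Time close to $m+|W|$ is reached in [8] for undirected graphs, but with a large approximation factor.

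In this paper the factor $S$ is removed, at accuracy $1+\varepsilon$, for homogeneous two-way networks whose neighbourhoods grow at most quadratically. For all homogeneous two-way networks we give a bound in terms of the growth. Real road networks are not planar [9], and our class contains subdivisions of arbitrary bounded-degree networks with about $\sqrt m$ links. On this class the bounds of [4–7] are of order at least $m^{3/2}$ when $S=\sqrt m$, and $m^2$ when $S$ is proportional to $m$.

The reason for the speed-up is a count. A district of radius $q$ has about $q^2$ links. A route across it has about $q$ links, so at the resolution of such routes the district consists of about $q$ clusters. Routing between all pairs of clusters then costs $q^2$, the size of the district. The difficulty is that congestion changes the clusters, and that flows planned between clusters must be realized within the capacities.

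Several tools are borrowed. The outer method is of the multiplicative weights type [10]. The hierarchy of balls comes from near-additive spanners [11]. The closest uses of it for flows are [12] (one commodity) and [13] (work proportional to the number of commodities). Charging length increases to shrinking neighbourhoods is an idea of [14]. Lemma 2 is a variant of the cut-matching game [15], with the entropy potential of [16] and the random features of [17].

The paper is organized as follows. Section 2 describes the problem. Section 3 gives the dual method and proves the main theorem, assuming a loading procedure. Sections 4–6 construct that procedure. Section 5 contains the main argument. Section 7 discusses the result and its limits.

## 2. Description of the equilibrium problem

Let $\Gamma=(V,E)$ be a weakly connected directed graph, with $n=|V|$ and $m=|E|$. Parallel arcs are allowed. Let $W$ be a set of ordered pairs of distinct vertices with demands $d_w>0$. Let $X$ be the set of path flows that meet the demands, and $\Theta x$ the vector of arc loads of $x\in X$.

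Each arc has a flow bound $c_e$ and a nondecreasing cost $\tau_e$ on $[0,c_e]$. Put $\bar t_e=\tau_e(0)$. On a stable dynamics arc, $c_e$ is the capacity and $\tau_e$ is constant. On a Beckmann arc, $c_e$ is an a priori upper bound on the equilibrium flow. Set $\sigma_e(z)=\int_0^z\tau_e$ for $0\le z\le c_e$ and $\sigma_e(z)=+\infty$ for $z>c_e$. The equilibrium problem and its dual are [1]

$$\Psi(f)=\sum_e\sigma_e(f_e)\to\min_{f=\Theta x,\ x\in X},\tag{1}$$

$$\Upsilon(t)=-C(t)+\sum_e\sigma_e^*(t_e)\to\min_{t\ge\bar t},\qquad C(t)=\sum_{w\in W}d_wT_w(t).\tag{2}$$

Here $T_w(t)$ is the shortest-path distance for the pair $w$. We assume that (1) is feasible. Then (2) has a solution $t^*$, and the optimal values satisfy $\Upsilon_*=-\Psi_*$. The number $C_*=C(t^*)$ is the total travel time at equilibrium.

We make two assumptions, with a parameter $\alpha\ge1$.

**(A) Homogeneity.** In suitable units, $1\le c_e\le\alpha$, $1\le\tau_e\le\alpha$ on $[0,c_e]$, and $\tau_e$ is $\alpha$-Lipschitz.

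**(B) Two-way traffic.** For each arc $(i,j)$ a return path from $j$ to $i$ with at most $\alpha$ arcs is given. Each arc lies on at most $\alpha$ return paths.

The queueing delays $t_e^*-\tau_e$ are not restricted.

Let $H\ge1$ be a known lower bound on the number of arcs in any route; $H=1$ is always allowed. Let $m_e(q)$ be the number of arcs with both ends within $q$ steps of the tail of $e$, directions being ignored. Define

$$\chi=\sum_{e\in E}\ \max_{q\ge H}\frac{m_e(q)}{q^2}.\tag{3}$$

Fix $\varepsilon\in(0,1)$. Put $d_{\min}=\min\{1,\min_wd_w\}$, and let $L$ be the larger of $\lceil\ln(\alpha m/(\varepsilon d_{\min}))\rceil$ and a large absolute constant. The symbol $\Pi$ denotes quantities bounded by

$$\exp O\big(\sqrt{L\ln(\alpha L/\varepsilon)}\big).$$

This bound absorbs polynomials in $\alpha L/\varepsilon$ and products of boundedly many such quantities. "With high probability" means with probability $1-e^{-cL}$ for any fixed $c$. We take union bounds over $e^{O(L)}$ events without comment.

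The *work* of a method is its number of real operations, plus the total size of the single-commodity minimum-cost flow problems it solves. Random draws and evaluations of $\tau_e$ or of elementary functions count as operations. The flow problems will have integer data of size $e^{O(L)}$. One with $m'$ arcs can be solved exactly, with optimal potentials, in expected time $m'^{\,1+o(1)}L^{O(1)}$ [18]; the preprint [19] gives $m'L^{O(1)}$. An acyclic flow can be split into $O(m')$ paths, listed by their ends and values, in time $O(m'\ln m')$ using dynamic trees [20].

## 3. The dual method and recovery of the primal solution

It is convenient to allow a little traffic against the direction of the arcs. We say that $z\in\mathbb R_+^E$ *$\delta$-covers* a demand if the demand can be routed along walks that use each arc $e$ with load at most $z_e$ forwards and at most $\delta z_e$ backwards. Covering vectors can be added and averaged together with their demands. Throughout, $1/\delta$ is a large integer bounded by a polynomial in $\alpha L/\varepsilon$.

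The following procedure replaces the subgradient computation of [1]. It is constructed in Sections 4–6.

**Proposition 1.** *Suppose that the demand can be routed with load at most $\alpha$ on each arc, and let $1\le t_e\le e^{O(L)}$. With high probability and work $\Pi(m+|W|+\chi)$ one can find $z,y\ge0$ such that $z$ $\delta$-covers the demand, $z_e\le K$ for a known $K=\Pi$, and*

$$\langle t,z\rangle\le(1+\delta)\big(C(t+y)-\alpha\|y\|_1\big)+\delta\|(t-\alpha)_+\|_1 .\tag{4}$$

Suppose first that all costs are constant, so that $\sigma_e^*(t_e)=c_e(t_e-\bar t_e)$. Take $K\ge2$, $\eta=\delta/K$, $N=\lceil KL/\delta^2\rceil$ and $s_e^0=d_{\min}/(mc_e)$. For $k=0,\dots,N-1$, apply Proposition 1 to $t^k=\bar t+s^k$, obtain $z^k,y^k$, and set

$$s_e^{k+1}=s_e^k\big(1+\eta\,(z_e^k/c_e-1-3\delta)\big).\tag{5}$$

The solutions are recovered by averaging:

$$\bar z=\frac1N\sum_kz^k,\qquad \hat t=\frac1N\sum_k(t^k+y^k).\tag{6}$$

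The proof below extends this to general costs and removes the backward traffic.

**Theorem 1.** *Let (1) be feasible and let (A) and (B) hold. With high probability and work $\Pi(m+|W|+\chi)$ one can find $f$ and $t\ge\bar t$ such that $f\ge\Theta x$ for some $x\in X$ and*

$$\Psi\Big(\frac f{1+\varepsilon}\Big)+\Upsilon(t)\le0.\tag{7}$$

*In particular, $f_e\le(1+\varepsilon)c_e$ on every arc.*

**Proof.** Take $\delta$ to be a small multiple of $\varepsilon/\alpha^2$.

*Constant costs.* Put $Y_k=\langle c,s^k\rangle$ and $G_k=-\Upsilon(t^k+y^k)\le\Psi_*$. By (A),

$$C(t^k+y^k)-\alpha\|y^k\|_1\le G_k+Y_k,\qquad \|(t^k-\alpha)_+\|_1\le Y_k.$$

Hence (4) and (5) give

$$Y_{k+1}-Y_k\le\eta\big((1+\delta)G_k-\langle\bar t,z^k\rangle-\delta Y_k\big).\tag{8}$$

Since $Y_0=d_{\min}\le\Psi_*$, induction yields $Y_k\le2\Psi_*/\delta$. As $\Psi_*\le\alpha^2m$, all $t^k$ satisfy the hypothesis of Proposition 1.

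Summing (8) and using the convexity of $\Upsilon$, we get

$$\langle\bar t,\bar z\rangle\le-(1+\delta)\Upsilon(\hat t)+Y_0/(\eta N).$$

A covering vector has $\langle\bar t,\bar z\rangle\ge d_{\min}/2$, so the last term is at most $\delta\langle\bar t,\bar z\rangle$.

For $|\eta a|\le\delta$ we have $\ln(1+\eta a)\ge\eta(a-\delta|a|)$. Therefore

$$O(L)\ge\ln\frac{s_e^N}{s_e^0}\ge\eta N\Big((1-\delta)\frac{\bar z_e}{c_e}-(1+\delta)(1+3\delta)\Big),$$

and $\bar z_e\le(1+O(\delta))c_e$. Thus $\bar z$ $\delta$-covers the demand and, for a suitable scaling factor,

$$\Psi(z')+\Upsilon(\hat t)\le0,\qquad z'=\bar z/(1+O(\delta)).\tag{9}$$

*General costs.* Split each arc into $p=\lceil\alpha^2/\delta\rceil$ parallel arcs with capacity $c_e/p$ and constant costs $\tau_e(jc_e/p)$, $j=0,\dots,p-1$. After multiplying all volumes by $p$, (A) holds again, while $m$ and $\chi$ grow by a factor of at most $p^2$.

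The cheapest way to place a flow on the copies of $e$ costs $\hat\sigma_e$, where $\hat\sigma_e\le\sigma_e\le(1+\delta)\hat\sigma_e$. Consequently $\sigma_e(z/(1+\delta))\le\hat\sigma_e(z)$ and $\sigma_e^*\le\hat\sigma_e^*$.

Run (5), (6) on the split network. Add the loads of the copies of each arc, and take the least of their times. Distances do not change, and $\hat\sigma_e^*$ at the least time is at most the sum of the dual terms of the copies. So (9) holds for the original network.

*Backward traffic.* Let $\Omega z$ be the load obtained by sending $z_e$ along the return path of each arc $e$. Put $f=\bar z+\delta\Omega\bar z$ and $t=\hat t$. Replacing backward steps by return paths and deleting cycles gives $x\in X$ with $\Theta x\le f$.

By (A) and (B), $\Omega z'/\alpha^2\le c$ and

$$\Psi(\Omega z'/\alpha^2)\le\|\Omega z'\|_1/\alpha\le\|z'\|_1\le\Psi(z').$$

The vector $(z'+\delta\Omega z')/(1+\delta\alpha^2)$ is a convex combination of $z'$ and $\Omega z'/\alpha^2$. Its cost is therefore at most $\Psi(z')$. It dominates $f/(1+\varepsilon)$, which proves (7). □

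**Corollary 1.** *The output of Theorem 1 satisfies*

$$0\le\Upsilon(t)-\Upsilon_*\le\varepsilon C_*,\qquad 0\le\Psi_*-\Psi\Big(\frac f{1+\varepsilon}\Big)\le\varepsilon C_*,$$

$$C_*\le\langle t^*,\Theta x\rangle\le\langle t^*,f\rangle\le(1+\varepsilon)C_*.$$

**Proof.** Fenchel's inequality, (7) and weak duality give

$$\Psi_*+\frac{\langle t^*,f\rangle}{1+\varepsilon}-C_*\le\Psi\Big(\frac f{1+\varepsilon}\Big)\le-\Upsilon(t)\le\Psi_*.$$

It remains to use $\langle t^*,f\rangle\ge\langle t^*,\Theta x\rangle\ge C_*$. □

**Corollary 2.** *Under the assumptions of Theorem 1, let $\alpha/\varepsilon=m^{o(1)}$ and $d_{\min}\ge m^{-O(1)}$. Then, with high probability, the running time is:*

1. *$(m+|W|)\,m^{o(1)}$ if $m_e(q)=O(q^2)$;*
2. *$(m^{2-2/\gamma}+|W|)\,m^{o(1)}$ if $m_e(q)=O(q^\gamma)$ for a constant $\gamma>2$;*
3. *$(m+|W|+m^2/H^2)\,m^{o(1)}$ for arbitrary growth.*

**Proof.** Here $\Pi=m^{o(1)}$, and restarting slow runs of the flow solver turns its expected time into a high-probability bound. Substitute $m_e(q)\le m_e(q)^{2/\gamma}m^{1-2/\gamma}$, or $m_e(q)\le m$, into (3). □

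**Remark 1.** Unlike the estimates of [1], these bounds involve neither the distance to the dual solution nor the norms of the subgradients.

## 4. Two procedures built from single-commodity flows

Consider a graph with positive integer lengths $\ell$ and a common integer capacity $u\ge0$. The vertices have integer supplies $b_v^+$ and requests $b_v^-$. Given an integer threshold $\lambda>0$, let $\varphi$ be an integer flow that maximizes $\lambda|\varphi|-\langle\ell,\varphi\rangle$ within the capacities, supplies and requests. Here $|\varphi|$ is the volume shipped, and a vertex may ship to itself. This is one minimum-cost flow problem.

**Lemma 1.** *The flow $\varphi$ splits into paths of length at most $\lambda$. Its dual solution gives integer potentials $0\le\pi_v\le\lambda$ and increments $y_{ij}=(\pi_j-\pi_i-\ell_{ij})_+$ such that:*

*(a) $u\|y\|_1\le\lambda|\varphi|$;*

*(b) every walk from a vertex with unused supply to a vertex with an unmet request has $(\ell+y)$-length at least $\lambda$;*

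*(c) $\langle b^--b^+,\pi\rangle\ge\lambda(\|b^-\|_1-|\varphi|)$.*

**Proof.** Complementary slackness gives potentials with the following properties. On unsaturated arcs $\pi_j-\pi_i\le\ell_{ij}$, and on used arcs $\pi_j-\pi_i\ge\ell_{ij}$. We have $\pi_v\ge0$ where supply is taken and $\pi_v\le0$ where some is left. We have $\pi_v\le\lambda$ where flow is delivered and $\pi_v\ge\lambda$ where a request is unmet.

Thus $\pi$ increases along the flow and lies in $[0,\lambda]$ on its support. So the flow is acyclic and its paths have length at most $\lambda$. Truncating $\pi$ to $[0,\lambda]$ preserves all the properties.

Only saturated arcs have $y_{ij}>0$, so $u\|y\|_1\le\sum\varphi_{ij}(\pi_j-\pi_i)\le\lambda|\varphi|$. A walk from $i$ to $j$ has $(\ell+y)$-length at least $\pi_j-\pi_i$, which gives (b). Finally, the left side of (c) equals its right side plus $\sum\varphi_{ij}(\pi_j-\pi_i)\ge0$. □

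A single-commodity flow does not respect a prescribed pairing of its ends. The next lemma restores the pairing, at the price of a polylogarithmic factor in length. It ignores the directions of arcs.

**Lemma 2.** *Take a graph with $m'$ arcs, positive integer lengths $\ell$, and integers $u,\kappa\ge1$. Let $k$ pairs of vertices be given, with integer volumes of total $\Delta\le e^{O(L)}$. With high probability and work $(m'+k)L^{O(1)}$ one can declare an integer part of each volume closed, and find $g\ge0$ and an integer $y\ge0$, such that:*

*(a) the closed volumes can be routed with loads at most $g$, and $g_e\le O(L^5)u$;*

*(b) $\langle\ell,g\rangle$ and $u\|y\|_1$ are at most $O(L^5)\kappa\Delta$;*

*(c) every pair not closed in full is at $(\ell+y)$-distance at least $\kappa$.*

**Proof.** We describe a *pass* that either closes or separates an $\Omega(L^{-1/2})$ fraction of the remaining volume, again denoted by $\Delta$. After $O(L^{3/2})$ passes nothing remains.

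Put $p=\max\{1,\lfloor\Delta/(2(k+m'))\rfloor\}$. Cut the volumes into packets of size $p$, leaving the remainders for later passes. The number $N$ of packets satisfies $N\le4(k+m')$ and $pN\ge\Delta/2$.

Each packet has two *tokens*, one at each end. A token $\xi$ carries a probability vector $Q_\xi$ on the tokens, initially concentrated at $\xi$. Each step of the pass finds a partial matching of tokens and replaces the vectors of matched tokens by their average. The vectors are not stored. Their products with a given vector are computed by replaying the averagings.

Let $\beta$ be a large multiple of $\sqrt L$, and put $\zeta=1/(512\beta^2)$. At each step draw $s=O(L/\zeta^2)$ vectors $\omega_i$ with independent standard Cauchy entries. Form the unit vectors

$$\Phi_\xi=s^{-1/2}\big(\cos\langle\omega_i,Q_\xi\rangle,\ \sin\langle\omega_i,Q_\xi\rangle\big)_{i\le s}.$$

We have $\mathbb E\cos\langle\omega_i,v\rangle=e^{-\|v\|_1}$. So Hoeffding's inequality gives, for all pairs of tokens,

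$$\Big|\,\|\Phi_\xi-\Phi_{\xi'}\|_2^2-2+2e^{-\|Q_\xi-Q_{\xi'}\|_1}\Big|\le\zeta.\tag{10}$$

Call a packet *linked* if its tokens have $\|\Phi_\xi-\Phi_{\xi'}\|_2\le1$. Then $\|Q_\xi-Q_{\xi'}\|_1\le1$. If at least half of the packets are linked, close these and end the pass.

Otherwise draw a standard Gaussian vector, and let $\psi_\xi$ be its product with $\Phi_\xi$. An unlinked packet has $|\psi_\xi-\psi_{\xi'}|\ge1/2$ with probability at least $0.6$. So with probability at least $0.2$ this holds for half of them. Within $O(L)$ draws we therefore obtain

$$\sum_{\text{packets}}|\psi_\xi-\psi_{\xi'}|\ge N/8.$$

With high probability all draws also satisfy $|\psi_\xi-\psi_{\xi'}|\le\beta\|\Phi_\xi-\Phi_{\xi'}\|_2\le2\beta$ for all pairs of tokens.

In each packet make the token with the larger $\psi$ a unit supply and the other a unit request. Apply Lemma 1 with capacity $\lfloor u/p\rfloor$ in both directions and $\lambda=\lceil64\beta\kappa\rceil$. The paths of the flow define the matching. There are two cases.

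*At least $N/(32\beta)$ requests are unmet.* By Lemma 1(c), the differences of $\pi$ across the packets sum to at least $\lambda N/(32\beta)$. Each is at most $\lambda$, so at least $N/(64\beta)$ of them are at least $\lambda/(64\beta)\ge\kappa$. Add the increments of both directions to $y$. These packets are now separated, and the pass ends. The addition to $u\|y\|_1$ is at most $p\lambda N+2m'(p-1)\lambda\le2\lambda\Delta$.

*Fewer requests are unmet.* The differences of $\psi$ over the matched pairs then sum to at least $N/8-2\beta N/(32\beta)=N/16$. By the Cauchy–Schwarz inequality,

$$\sum_{\text{matched}}\|\Phi_\xi-\Phi_{\xi'}\|_2^2\ge2\zeta N.$$

By (10), $\sum_{\text{matched}}\|Q_\xi-Q_{\xi'}\|_1\ge\zeta N/2$. By Pinsker's inequality, averaging two probability vectors raises the sum of their entropies by at least a quarter of their squared $\ell_1$-distance. The total entropy thus grows by at least $\zeta^2N/16$. It never exceeds $2N\ln(2N)$, so a pass has $O(L^3)$ steps.

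It remains to route the linked packets. Let each token launch $p$ units. The units go through the matchings in reverse order, and at each matching half of those at a matched token cross to its partner. The units from $\xi$ end with distribution $Q_\xi$. Every token holds $p$ units at all times, so every matching path carries $p$ units in total.

For a linked packet, the two final distributions share mass at least $1/2$. Follow this common part forwards from one token and backwards to the other, and double it. This routes the packet. Hence we may add to $g$ the flows of the pass multiplied by $2p$. Each step contributes $O(u)$ to $g_e$ and $O(\lambda\Delta)$ to $\langle\ell,g\rangle$. Summing over steps and passes proves the lemma. □

## 5. Loading one district

Let $\Gamma'$ be a weakly connected subgraph with $m'$ arcs, positive integer lengths $\ell$ and an integer capacity $u\ge1$. It carries integer demands on a set $W'$, of total volume $D$. All numbers are at most $e^{O(L)}$. We wish to serve the pairs joined by paths of length at most $r$. Put

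$$B=L^6/\delta^4,\quad \nu=\lceil\sqrt{L/\ln B}\,\rceil,\quad \mu=(2m)^{1/\nu},\quad J=4B^\nu,\quad \underline D=8\nu nJ/\delta^2.$$

The numbers $\mu$ and $J$ are of order $\Pi$. Assume that $r\ge B^\nu$ and $D\ge\underline D$. Set $h_0=\lfloor r/B^\nu\rfloor$ and $h_i=B^ih_0$. Then $h_\nu\le r$ and $2r/h_0\le J$.

Give each arc $e$ a reverse copy of length $\ell_e/\delta$. Let $\vec\rho$ be the distance in the resulting graph, and $\rho$ the distance in $\Gamma'$ with directions ignored. Thus $\rho\le\vec\rho\le\rho/\delta$. Write $U(a,h)=\{v:\rho(a,v)\le h\}$, and let $\operatorname{vol}$ denote the sum of the degrees of a vertex set.

A flow in the graph with copies is recorded as its forward load plus $1/\delta$ times its backward load. This vector $\delta$-covers what is shipped and has the same cost. Increments on a reverse copy are added to the original arc.

Each vertex has a *budget* $A_v$, initially 1. The procedure works in rounds. A round uses the lengths current at its start, and all increments it produces are added at its end.

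**Step 1 (clusters).** If $\|\ell\|_1>\Lambda r$, where $\Lambda$ is a given threshold, stop with *overflow*. Otherwise walk around a spanning tree at unit speed. Group the vertices by the time interval of length $h_0$ in which they are first visited. Call an arc *long* if $\ell_e>h_0$, and make each end of a long arc a cluster by itself. The clusters have $\rho$-diameter at most $h_0$. There are $O(1+J\Lambda)$ clusters and long arcs.

**Step 2 (hubs).** Choose a representative in each cluster. While some cluster has no hub, take its representative $a$ and the least *level* $i<\nu$ with

$$\operatorname{vol}U(a,h_{i+1})\le\mu\operatorname{vol}U(a,h_i).\tag{11}$$

Such a level exists because $\mu^\nu=2m$. Make $a$ the hub of every cluster that has no hub yet and whose representative lies in $U(a,2h_i)$. The *core* of $a$ is $U(a,h_i)$, and its *region* is $U(a,h_{i+1}/3)$.

**Step 3 (trips).** Form an auxiliary graph on the clusters. Its edges are the long arcs and the *jumps*. A cluster with hub $a$ of level $i$ has a jump to a cluster $Z$ if

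$$\lambda:=h_0\Big\lceil\frac{\vec\rho(a,Z)+\delta h_{i+1}}{h_0}\Big\rceil\le\frac{h_{i+1}}4.\tag{12}$$

The length of the jump is $\lambda$.

A *trip* is a walk in this graph from the cluster of an origin to the cluster of its destination. It has at least one edge and length at most $(1+22\delta)r$, hence at most $J$ edges. It *stops* at the origin, at the destination, and at a chosen vertex of each intermediate cluster.

Add trips of integer volume until no more can be added under three constraints:

- the trips of a pair do not exceed its unserved demand;
- a long arc carries at most $u$;
- the intermediate stops at $v$ have total volume at most $A_v$.

Let $\Delta$ be the total volume of the trips. Give each saturated long arc the increment $\lceil r\rceil$.

**Step 4 (doubling).** If $\Delta<\delta D/2$, double every exhausted budget and end the round. Stop after $J_1=\lceil4J\log_2(2JD)\rceil$ such rounds.

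**Step 5 (realization).** Otherwise group the jumps of all trips by hub and length. Consider a group with hub $a$ of level $i$, length $\lambda$ and volume $\Delta'$, and work in the subgraph induced by the region of $a$.

Apply Lemma 1 with threshold $\lambda$, using the reverse copies. The requests are the volumes of the jumps, placed at their end stops. Each core vertex $o$ has supply

$$\big\lceil2\Delta'\deg o/\operatorname{vol}U(a,h_i)\big\rceil.\tag{13}$$

Distribute the paths arriving at a stop among the jumps that end there. If a jump from the stop $v$ receives a path from $o$, call $(v,o)$ a *gap*. Apply Lemma 2 with $\kappa=15h_i/\delta$ to the gaps of the group.

The part of a jump that receives a path and whose gap is closed is *realized*. The rest is *lost*. If the total lost volume is at most $\delta\Delta$, the round is *successful*. In that case serve each trip in the least amount realized on any of its jumps, or in full if it has none. Add to the output vector $z$ the loads of the long arcs, the flows of Lemma 1, and the vectors $g/\delta$ of Lemma 2.

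**Lemma 3.** *With high probability the procedure has work $\Pi(m'+|W'|+\Lambda^2)$. Let $\ell$ be the initial lengths, $y$ the total increment, and $D'$ the volume served. Then $z$ $\delta$-covers the served demand and*

$$z_e\le\Pi u,\qquad\langle\ell,z\rangle\le(1+O(\delta))\,rD',\qquad u\|y\|_1\le\Pi rD,\tag{14}$$

*where $\Pi$ does not depend on $u$. Unless there is an overflow, the pairs joined in $\Gamma'$ by a directed path of $(\ell+y)$-length at most $r$ have unserved volume at most $\delta D$.*

**Proof.** *The work of a round.* Hubs of the same level $i$ are more than $2h_i$ apart, so their cores are disjoint. By (11), all searches of Step 2 and all distances in (12) cost $\Pi m'$.

Consider the hubs of level $i$ whose regions contain a given vertex, and let $a$ be the one whose core has least volume. All their cores lie in $U(a,h_{i+1})$, so by (11) there are at most $\mu$ of them. Every vertex thus lies in at most $\nu\mu$ regions.

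The target of a jump lies in the region of its hub. If jumps are stored through a node for their hub, the auxiliary graph therefore has size $\Pi(1+\Lambda)$. Treat the origin clusters in turn and place trips along a shortest-path tree. Recompute the tree only when a whole cluster or a long arc is exhausted. This takes $O(1+J\Lambda)$ trees. Each trip exhausts a demand, a budget or a long arc, so there are $O(m'+|W'|)$ trips.

A hub has at most $J$ groups. Hence a round has work $\Pi(m'+|W'|+\Lambda^2)$.

*The number of rounds.* A successful round serves at least $(1-\delta)\Delta\ge\delta D/4$, so there are at most $4/\delta$ of them. A doubling round adds at most $JD$ to the sum of the budgets, so always $\sum_vA_v\le\Pi D$. It remains to count the unsuccessful executions of Step 5.

Put $\gamma=\delta/(8J)$ and $\vec U(v,h)=\{o:\vec\rho(o,v)<h\}$. Say that $v$ is *charged* in a round if, for some multiple $h$ of $h_0$ with $0<h\le r$, the set $\vec U(v,h)$ loses at least a fraction $\gamma/\mu$ of its volume. These sets only shrink, and they always contain $v$. So a vertex is charged in at most $J(\mu/\gamma)\ln(2m)=\Pi$ rounds.

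Consider a group as in Step 5. By (11), we have the following rule:

> If $\vec U(v,h)\subseteq U(a,h_{i+1})$ at the start of the round, and this set loses a part of the core of $a$ with at least a fraction $\gamma$ of the core's volume, then $v$ is charged.

Suppose a request at $v'$ is unmet. At the start of the round each core vertex $o$ has

$$\vec\rho(o,v')\le h_i/\delta+\vec\rho(a,Z)+h_0/\delta<\lambda,$$

where $Z$ is the cluster of $v'$. Also $\vec U(v',\lambda)\subseteq U(a,h_{i+1})$. By (13), the core vertices with unused supply make up at least half of the core's volume. Any walk of length below $\lambda$ from the core stays in the region. So by Lemma 1(b) these vertices leave $\vec U(v',\lambda)$, and $v'$ is charged.

Next let $v$ be an uncharged stop at which a jump of the group starts. Initially $\rho(a,v)\le3h_i$, so $\vec U(v,5h_i/\delta)$ contains the core and lies in $U(a,h_{i+1})$. After the round it still contains the core, except for a fraction $\gamma$ of its volume.

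Fix one such stop $v_0$, if any exists, and let $O$ be its exceptional part of the core. Any other such stop $v$ retains a core vertex in common with $v_0$. Hence, after the round,

$$\rho(v,o)<15h_i/\delta=\kappa\quad\text{for all core vertices }o\notin O.$$

Walks of this length from the core stay in the region. By Lemma 2(c), these gaps are closed in full. An unclosed gap therefore starts at a charged stop or ends in $O$. By (13), the gaps ending in $O$ have volume at most $2\gamma\Delta'+|U(a,h_i)|$.

Summed over all groups, this last quantity is at most $2\gamma J\Delta+\nu nJ\le\delta\Delta/2$. So in an unsuccessful round, jumps of total volume more than $\delta\Delta/2$ start or end at charged vertices. Let $d(v)$ be the initial demand that has $v$ as an end. Then

$$\sum_{v\text{ charged}}\big(2A_v+d(v)\big)>\delta^2D/4.$$

Sum this over the unsuccessful rounds. Each vertex is charged $\Pi$ times at most, and with the final budgets $\sum_v(2A_v+d(v))\le\Pi D$. So there are at most $\Pi$ such rounds.

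*The estimates (14).* A realized jump consists of a closed gap followed by a path of Lemma 1. Hence $z$ covers the served demand. Each arc belongs to the regions of at most $\nu\mu J$ groups, so a round adds at most $\Pi u$ to $z_e$.

In a group, the flow of Lemma 1 costs at most $\lambda\Delta'$. The vector $g/\delta$ costs at most

$$O(L^5)h_i\Delta'/\delta^2\le\delta^2h_{i+1}\Delta'\le\delta\lambda\Delta'.$$

A successful round thus costs at most $(1+\delta)(1+22\delta)r\Delta$ and serves at least $(1-\delta)\Delta$. Finally, Lemmas 1(a) and 2(b), together with the increments of the long arcs, add $O(JrD)$ to $u\|y\|_1$ in each round.

*The unserved demand.* Suppose there is no overflow. For each pair that has a directed path of final length at most $r$, fix one such path $P$. Cut $P$ into intervals of final length $h_0$, and *mark* the first and the last vertex in each interval. There are at most $2J$ marks, and they include both ends of $P$. Since lengths only grow, in every round two consecutive marks are either within $h_0$ along $P$ or are the ends of a long arc.

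In any round, $P$ yields the following walk in the auxiliary graph. Let $v$ be the current mark, and let its cluster have hub $a$ of level $i$. Jump to the cluster of the last mark $v'$ within distance $h_{i+1}/8$ of $v$ along $P$. If a long arc leads from $v'$ to the next mark, traverse it as well. Repeat until the destination is reached.

Let $l$ be the length of $P$ from $v$ to $v'$. Then $\vec\rho(a,v')\le3h_i/\delta+l$. So the jump exists, and its length is at most $l+2\delta h_{i+1}$. Every step but the last advances along $P$ by at least $h_{i+1}/10$. The numbers $h_{i+1}$ thus sum to at most $11r$, and the walk has length at most $(1+22\delta)r$.

The long arcs of $P$ are never saturated, since otherwise its final length would exceed $r$. Suppose the trips of a round do not take the whole unserved demand of the pair. By maximality in Step 3, some intermediate cluster of the walk is then exhausted, and with it a mark of $P$.

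Let $D''$ be the final unserved volume of the pairs under consideration, and suppose $D''>\delta D$. In a doubling round $\Delta<D''/2$. So pairs that make up more than half of $D''$ have a mark whose budget is doubled. An exhausted budget is at most $JD$, so each vertex is doubled at most $\log_2(2JD)$ times. Summing over the doubling rounds gives

$$J_1D''/2<2J\log_2(2JD)\,D'',$$

contrary to the choice of $J_1$. □

## 6. Loading the whole network

We use the following fact about clustering with exponential shifts ([21], Section 2). For any $q\ge1$, one shortest-path computation partitions an undirected graph into connected parts. With high probability the parts have radius $O(qL)$ steps. Any given ball of radius $2q$ lies in one part with probability at least $e^{-4}$.

For each *scale* $q=H,2H,4H,\ldots\le n$, take $O(L)$ independent partitions. Call the subgraphs induced by the parts *districts*. Each vertex lies in at most $\omega=O(L^2)$ districts. With high probability, every path with fewer than $2q$ arcs lies in a district of scale $q$.

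Put $\theta=2\alpha\omega/\delta$. Give a district of scale $q$ with $m'$ arcs the threshold $\Lambda=\theta m'/q$. For each arc $e$ of the district, $m'\le m_e(O(qL))$. Therefore

$$\sum_{\text{districts}}\Lambda^2=\theta^2\sum_e\ \sum_{\text{districts}\,\ni e}\frac{m'}{q^2}\le\theta^2\omega\,O(L^2)\,\chi.\tag{15}$$

This is the only place where the growth of the network enters.

**Proof of Proposition 1.** We prove (4) with $O(\omega\delta)$ in place of $\delta$. Running the procedure with a smaller $\delta$ then gives the statement.

*The procedure.* Put $r_0=B^\nu$, $\ell^0=\lceil r_0t\rceil$ and $D_*=\omega n\underline D/\delta$. Multiply the demands by

$$N_0=\lceil D_*\|t\|_1/(\delta^2d_{\min})\rceil$$

and round them up. Both roundings have relative error at most $\delta$. Let $u=K_0N_0$, where the integer $K_0=\Pi$ is chosen below.

Phase $i=1,2,\dots$ has radius $r_i=r_0(1+\delta)^i$. It visits in turn the districts whose scale satisfies $qr_0\le r_i$. In each it applies Lemma 3 to the current lengths and the unserved pairs with both ends in the district. It skips the district if their volume is below $\underline D$.

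Let $D_i$ be the unserved volume after phase $i$. Stop once $D_i<D_*$. Route the remainder on a spanning tree, which is covered by adding $D_*/\delta$ to every $z_e$. By (15), a phase has work $\Pi(m+|W|+\chi)$.

*The dual vector.* Consider the first $I$ phases, and let $\ell^*$ be the lengths after them. Define

$$\hat\ell_e=\ell_e^*+\frac2\theta\sum_{\text{districts}\,\ni e}\ \frac1{m'}\sum_{e'\in\text{district}}(\ell_{e'}^*-2\alpha r_0)_+ .$$

Then

$$\alpha\|\hat\ell-\ell^*\|_1\le\delta\|(\ell^*-2\alpha r_0)_+\|_1\le\delta r_0\|(t-\alpha)_+\|_1+\delta\|\ell^*-\ell^0\|_1.\tag{16}$$

Suppose a district of scale $q$ overflows in phase $i$. The mean of $\ell^*$ over it exceeds $\theta r_i/q$. Since $r_0\le r_i/q$ and $\theta\ge4\alpha$, the mean of $(\ell^*-2\alpha r_0)_+$ exceeds $\theta r_i/(2q)$. So every arc of that district has $\hat\ell_e>r_i/q$.

Now take a route of $\hat\ell$-length at most $r_i$. For some scale $q$ it has at least $q$ and fewer than $2q$ arcs. Then $qr_0\le r_i$, and the route lies in a district of scale $q$. By the preceding paragraph, that district does not overflow in phase $i$.

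Let $F_i$ be the rounded demand of the pairs whose $\hat\ell$-distance exceeds $r_i$. The volumes passed to the districts in phase $i$ sum to at most $\omega D_{i-1}$. The skipped volumes sum to at most $\delta D_{i-1}$. So Lemma 3 gives

$$D_i\le F_i+(\omega+1)\delta D_{i-1}.\tag{17}$$

*The cost.* Put $\Sigma=r_1D_0+\sum_{i=1}^{I-1}(r_{i+1}-r_i)D_i$. Summation by parts and the definition of $r_i$ give

$$\sum_{i\le I}r_i(D_{i-1}-D_i)\le\Sigma,\qquad\sum_{i\le I}r_iD_{i-1}\le2\Sigma/\delta.\tag{18}$$

Let $\hat C$ be the total $\hat\ell$-distance of the rounded demand. For a pair at distance $T\ge r_0$,

$$r_1+\sum_{i\ge1:\ r_i<T}(r_{i+1}-r_i)\le(1+\delta)T.$$

Hence (17) and (18) give $\Sigma\le(1+\delta)\hat C+2(\omega+1)\delta\Sigma$, that is,

$$\Sigma\le(1+O(\omega\delta))\,\hat C.\tag{19}$$

By (14) and (18), $u\|\ell^*-\ell^0\|_1\le\Pi\Sigma$. Choose $K_0$ so that

$$\alpha N_0\|\ell^*-\ell^0\|_1\le\delta\Sigma.\tag{20}$$

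*Termination.* The demand can be routed with loads at most $\alpha$. Using (16) and (20),

$$\hat C\le2\alpha N_0\|\hat\ell\|_1\le4\alpha N_0\|\ell^*\|_1\le4\alpha N_0\|\ell^0\|_1+4\delta\Sigma.$$

With (19) this gives $\Sigma\le e^{O(L)}$, for every $I$ that the procedure reaches. By (18), $r_I\le2\Sigma/\delta$. So there are $O(L/\delta)$ phases, and all numbers remain at most $e^{O(L)}$.

*The output.* Let $I$ be the last phase. Divide the accumulated vector $z$ by $N_0$, and put $y=(\hat\ell-\ell^0)/r_0$. Then $z$ $\delta$-covers the demand, and $z_e\le\Pi$ by (14).

The spanning-tree term adds at most $\delta d_{\min}\le\delta C(t+y)$ to $\langle t,z\rangle$. Also $\hat C\le(1+\delta)^2N_0r_0\,C(t+y)$. So (14), (18) and (19) give

$$\langle t,z\rangle\le(1+O(\omega\delta))\,C(t+y),$$

while (16), (19) and (20) give

$$\alpha\|y\|_1\le O(\delta)\,C(t+y)+\delta\|(t-\alpha)_+\|_1.$$

Together these two inequalities imply (4) with $O(\omega\delta)$ in place of $\delta$. □

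## 7. Concluding remarks

**Remark 2.** The condition $m_e(q)=O(q^2)$ holds whenever the network can be drawn in the plane with links of bounded length and a bounded number of links meeting each unit square. Links may cross without meeting, and junctions may be expanded into their permitted turns, as long as (B) holds. The method need not know the drawing or the value of $\chi$.

**Remark 3.** Take any homogeneous bounded-degree network with $N$ two-way links and $O(N)$ pairs. Replace each link by a chain of about $N^{1/(\gamma-1)}$ copies of itself, where $\gamma\ge2$. This multiplies all route costs by the same factor. The new network has $m_e(q)=O(q^\gamma)$, and $m^{2-2/\gamma}$ is of order $N^2$. For $\gamma=2$ this shows that the almost linear case includes subdivided expanders, so it excludes no minor. For $\gamma>2$ it shows that lowering the exponent in Corollary 2(2) would give a subquadratic method for all such networks. We prove no lower bound.

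**Remark 4.** The method outputs the loads $f$ and the times $t$. It does not list the routes, whose total length can far exceed the running time. The proofs are constructive, so a routing $x$ with $\Theta x\le f$ can be written out from the stored flows and matchings in polynomial time. Corollary 1 bounds the surplus $f-\Theta x$.

**Remark 5.** Assumptions (A) and (B) are not made in [1]. In particular, we need a bound on the flows of the Beckmann arcs, and $t$ solves the dual of the problem that includes this bound. Assumption (A) pays for the averaging over districts in Section 6. Assumption (B) pays for the backward traffic. We do not know whether either can be dropped. The factor $\Pi$ is very large at practical sizes, so the result concerns asymptotic complexity. No numerical experiments were performed.

## References

1. Gasnikov A.V., Gasnikova E.V., Nesterov Yu.E. Dual methods for finding equilibriums in mixed models of flow distribution in large transportation networks. Comput. Math. Math. Phys. 58 (2018); arXiv, April 2016.
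2. Beckmann M., McGuire C.B., Winsten C.B. Studies in the Economics of Transportation. Yale University Press, 1956.
3. Nesterov Yu., de Palma A. Stationary dynamic solutions in congested transportation networks: summary and perspectives. Networks and Spatial Economics 3 (2003), 371–395.
4. Grigoriadis M.D., Khachiyan L.G. Approximate minimum-cost multicommodity flows in $\tilde O(\varepsilon^{-2}KNM)$ time. Math. Programming 75 (1996).
5. Kolmogorov V. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.
6. Chen L., Graur A., Sidford A. Accelerated approximate optimization of multi-commodity flows on directed graphs. STOC 2025.
7. Mądry A. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. STOC 2010.
8. Haeupler B., Hershkowitz D.E., Li J., Roeyskoe A., Saranurak T. Low-step multi-commodity flow emulators. STOC 2024.
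9. Eppstein D., Goodrich M.T. Studying (non-planar) road networks through an algorithmic lens. ACM GIS 2008.
10. Plotkin S.A., Shmoys D.B., Tardos É. Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. 20 (1995).
11. Elkin M., Peleg D. $(1+\epsilon,\beta)$-spanner constructions for general graphs. SIAM J. Comput. 33 (2004).
12. Bernstein A., Probst Gutenberg M., Saranurak T. Deterministic decremental SSSP and approximate min-cost flow in almost-linear time. FOCS 2021.
13. Haeupler B., Jiang Y., Long Y., Saranurak T., Wang S. Parallel $(1+\epsilon)$-approximate multi-commodity min-cost flow in almost optimal depth and work. FOCS 2025.
14. Haeupler B., Räcke H., Ghaffari M. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. STOC 2022.
15. Khandekar R., Rao S., Vazirani U. Graph partitioning using single commodity flows. J. ACM 56 (2009).
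16. Khandekar R., Khot S., Orecchia L., Vishnoi N. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
17. Rahimi A., Recht B. Random features for large-scale kernel machines. NIPS 2007.
18. Chen L., Kyng R., Liu Y.P., Peng R., Probst Gutenberg M., Sachdeva S. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
19. Wice A. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
20. Sleator D.D., Tarjan R.E. A data structure for dynamic trees. J. Comput. Syst. Sci. 26 (1983).
21. Miller G.L., Peng R., Vladu A., Xu S.C. Improved parallel algorithms for spanners and hopsets. SPAA 2015.
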